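# One Node at a Time: A Short Proof of the Minimax Guarantee for Influence Maximization with an Uncertain Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wilder, Yadav, Immorlica, Rice and Tambe gave a polynomial time $(1-1/e,\epsilon)$ approximation to the minimax strategy for single-round influence maximization with a constant number of edge types, each with an uncertain propagation parameter. We give a simpler proof. Our algorithm is the greedy algorithm applied to mixed strategies: it repeatedly solves the small game whose actions are the one-node extensions of the sets currently in use. The analysis is the textbook induction for greedy, with no duality, separation oracle, regret bound or rounding.

Payoffs are normalized by the value of greedy, which we take to be run on simulated cascades. The algorithm succeeds with high probability, in time polynomial in the network size, the time horizon and $1/\epsilon$. For an idealized greedy with exact influence values, we show that the smoothness claim in the original proof can fail. Given exact values, we prove the guarantee for that benchmark whenever it is smooth, and against any finite list of parameter settings.

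**Keywords:** Robust influence maximization, game theory, greedy algorithms

## 1. INTRODUCTION

An organization that spreads a message through a social network rarely knows how strongly people influence one another. Wilder et al. [16], motivated by HIV prevention among homeless youth, model this as a zero sum game. An influencer picks $K$ seed nodes at random, and an adversary picks a propagation parameter for each of a constant number of edge types. The payoff compares the influence obtained with what greedy would obtain if it knew the parameters. Their main theorem (Theorem 1 of [16]) says that a mixed strategy achieving $1-1/e$ times the value of this game, less $\epsilon$, can be found in polynomial time.

A proof faces two challenges. First, the adversary has infinitely many strategies, which is handled by a grid. Second, the influencer has exponentially many. For this, Wilder et al. pass to the dual linear program, run the ellipsoid method inside a binary search with greedy as an approximate separation oracle, and recover a primal solution by strong duality. The simplest alternative we know of uses multiplicative weights [4, 8, 11]. Both proofs first establish the greedy guarantee for a single objective, and then need a second argument to turn approximate best responses into a minimax strategy.

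**Overview of our approach:** We remove the second argument. Given a mixed strategy over partial seed sets, draw a set from it and add a random node of a random optimal seed set. This closes a $1/K$ fraction of the gap to the optimum under all parameter settings at once. We cannot perform this experiment, but we can do as well by solving the game restricted to one-node extensions of the current sets. A basic solution of that game uses few sets, so the next game is small too. After $K$ rounds we are done.

The proof relies on only two outside facts: Hoeffding's inequality and the solvability of explicit linear programs. Section 3 addresses a subtlety in the benchmark. We prove the theorem on the whole parameter range for greedy run on simulations. For greedy run on exact values, we prove as much as the argument of [16] supports.

## 2. INFLUENCE MAXIMIZATION

**Problem overview:** The network is a directed graph $(V,E)$ with $n$ nodes and $m\ge1$ edges. The influencer chooses a seed set from $\mathcal A=\{S\subseteq V:|S|=K\}$, where $1\le K\le n$, and influence then spreads for $T$ stages. As in Theorem 1 of [16], seeds are chosen once and all of them attend. We write $S+v$ for $S\cup\{v\}$.

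**Influence model:** Each edge has a type in a set $\Theta$ of constant size. A parameter vector $\theta$ assigns a value in $[0,1]$ to each type, and $\theta_e$ is the value for the type of $e$. For a known width $w\ge0$, each edge independently draws $p_e$ uniformly from
$$[\ell_e,r_e]=[\theta_e-w/2,\ \theta_e+w/2]\cap[0,1].$$
It then tosses $T$ independent coins with success probability $p_e$. Coin $t$ decides whether an attempt along $e$ in stage $t$ would succeed. We call the outcome of all $mT$ coins a *sample*, and count drawing a uniform random number as one step.

**Objective formalization:** Given a sample, let $I(S)$ be the set of nodes that $S$ has influenced by the end. A node is influenced exactly when some seed reaches it by a time-ordered chain of successful attempts, so
$$S\subseteq I(S)=\bigcup_{v\in S}I(\{v\}).$$
This holds whether a newly influenced node acts in the same stage or in the next. The influence spread of $S$ is $g_S(\theta)=\mathbb E|I(S)|$.

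## 3. UNCERTAINTY

The parameter of each type is known only to lie in a given subinterval of $[0,1]$. Let $\mathcal P$ be the product of these $|\Theta|$ intervals. The payoff of $S$ at $\theta\in\mathcal P$ is
$$R_G(S,\theta)=\frac{g_S(\theta)}{g_G(\theta)},$$
where $g_G(\theta)$ is the spread achieved by greedy when $\theta$ is known.

Exact spreads are #P-hard to compute in the independent cascade model [6], so greedy estimates its marginal gains from samples [10, 16]. Accordingly, $g_G(\theta)$ is the expected number of nodes that greedy's output influences on a fresh sample. Any implementation will do, provided that it runs in polynomial time, sees $\theta$ only through at most $N$ samples for a polynomial $N$, and outputs a set in $\mathcal A$. Note that $1\le g_G\le n$.

One could instead let greedy use exact spreads. Lemma 1 of [16] asserts that $g_G$ is Lipschitz, and the passage there from a grid to all of $\mathcal P$ depends on this. For the idealized greedy, the assertion is false.

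**Example 1:** Let $K=2$, $T=1$ and $w=0$. With probability 1, node $a$ influences $u_1,u_2,u_3$, node $b$ influences $u_4,u_5,u_6$, and node $c$ influences $u_1,u_4$. Node $c$ also has edges to $u_7,u_8$ of a second type, with probability $\theta$. Alone, $a$ and $b$ each have spread 4, while $c$ has spread $3+2\theta$. If $\theta<1/2$, exact greedy selects $a$ and $b$ and obtains 8. If $\theta>1/2$, it selects $c$ first and obtains $6+2\theta$. Its value therefore jumps from 8 to 7 at $\theta=1/2$.

Sampling smooths out such jumps, as Lemma 1 below shows. We return to the idealized greedy in Corollary 1.

## 4. RELATED WORK

Three lines of work bear on our proof. First is work on mixed strategies for robust submodular maximization. Krause, Roper and Golovin [11] and Chen et al. [4] combine multiplicative weights with greedy best responses; see also [1, 9]. Kalimeris, Kaplun and Singer [8] apply this method after covering a low-dimensional parameter space by a net. Staib, Wilder and Jegelka [15] optimize a continuous relaxation and then round. The multiplicative weights proof needs no LP solver and works with any approximate best response algorithm. Ours is specific to greedy, and in exchange needs no analysis beyond that of greedy [12]. We do not claim a better running time.

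Second is work that chooses each greedy step by linear programming, which Chekuri, Vondrák and Zenklusen [3] did for continuous greedy with several objectives. Closest to us are Spaeh and Miyauchi [14]. They grow a single random set, drawing each node from the solution of an LP over marginal gains. They show that every objective reaches, in expectation, $1-1/e$ times the best worst-case value of a pure strategy. Our Lemma 3 is the averaging argument of their Lemma 4.1, applied to two mixed strategies. Their algorithm could be analyzed against a mixed optimum in the same way, which would give a sampler. Solving the restricted game itself gives an explicit strategy directly, with no random process to analyze and no further sampling step.

The idea of storing a distribution over partial solutions, and keeping it small through basic LP solutions, is due to Buchbinder and Feldman [2]. They use it to derandomize algorithms for a single non-monotone objective. Their programs redistribute the previous round's probabilities, while ours retain only the previous support.

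Lastly, the grid comes from [16], and Lipschitz bounds for the spread also appear in [5, 8]. We use a standard coupling, which covers the greedy benchmark at no extra cost.

## 5. ROBUSTNESS TO PARAMETER UNCERTAINTY

For a distribution $x$ over subsets of $V$ of any size, define its worst-case payoff and the value of the game by
$$W(x)=\min_{\theta\in\mathcal P}\ \mathbb E_{S\sim x}R_G(S,\theta),\qquad W^*=\max_{x\text{ on }\mathcal A}W(x).$$
The approximation notion is that of [16].

**DEFINITION 1.** *A distribution $x$ on $\mathcal A$ is an $(\alpha,\epsilon)$-minimax robust solution if $W(x)\ge\alpha W^*-\epsilon$.*

We begin with the adversary. Lemma 1 shows that payoffs vary slowly with $\theta$, so in particular the minimum above is attained. Lemma 2 deduces that the game is easy when the influencer has a short list of actions.

**LEMMA 1.** *Let $L=(N+1)nmT$. The function $g_G$ and every $g_S$ are $L$-Lipschitz on $\mathcal P$ in the norm $\|\cdot\|_\infty$.*

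PROOF. Generate each sample from independent uniform numbers $\xi_e,U_{e,t}\in[0,1]$: set $p_e=(1-\xi_e)\ell_e+\xi_er_e$, and let coin $(e,t)$ succeed if $U_{e,t}<p_e$. Use the same numbers, and the same internal randomness for greedy, at two points $\theta,\theta'$ at distance $d$. Each $p_e$ changes by at most $d$, so each coin changes with probability at most $d$.

Each of our functions is the mean of a quantity in $[0,n]$ that depends on $\theta$ only through $N+1$ samples. That quantity therefore changes with probability at most $(N+1)mTd$. □

**LEMMA 2.** *Let $\delta,\rho\in(0,1)$ and $M=(\lceil 8nL/\delta\rceil+1)^{|\Theta|}$. Given a nonempty list $\mathcal F$ of subsets of $V$, we can find a distribution $x$ on at most $M+1$ members of $\mathcal F$ such that, with probability at least $1-\rho$,*
$$W(x)\ge W(x')-\delta\quad\text{for every distribution }x'\text{ on }\mathcal F.$$
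*The running time is $\mathrm{poly}(|\mathcal F|,n,m,T,1/\delta,\log(1/\rho))$.*

PROOF. Let $\eta=\delta/(8n)$, and cut each side of $\mathcal P$ into $\lceil L/\eta\rceil$ equal parts. The resulting grid $\mathcal P^*$ has at most $M$ points, and each $\theta\in\mathcal P$ is within $\eta/L$ of its nearest grid point $\theta^*$.

At each grid point, estimate $g_G$ and each $g_S$, $S\in\mathcal F$, by averages $\hat g_G$ and $\hat g_S$ of $s$ independent simulations. By Hoeffding's inequality [7], an average of $s$ independent variables in $[0,n]$ misses its mean by more than $\eta$ with probability at most $2\exp(-2s\eta^2/n^2)$. Taking $s=\lceil(n/\eta)^2\ln(2M(|\mathcal F|+1)/\rho)\rceil$ makes all estimates accurate to within $\eta$ with probability at least $1-\rho$.

In that event, Lemma 1 puts $\hat g_S(\theta^*)$ and $\hat g_G(\theta^*)$ within $2\eta$ of $g_S(\theta)$ and $g_G(\theta)$. Let $\hat R=\hat g_S/\hat g_G$. Since $g_G,\hat g_G\ge1$ and $g_S\le n$,
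$$|\hat R(S,\theta^*)-R_G(S,\theta)|\le2\eta+2n\eta\le\delta/2 .$$
Hence $\hat W(x)=\min_{\theta\in\mathcal P^*}\mathbb E_{S\sim x}\hat R(S,\theta)$ is within $\delta/2$ of $W(x)$ for every $x$ on $\mathcal F$. It thus suffices to maximize $\hat W$, which is the following LP:
$$\max_{x,z,U\ge0}U\quad\text{s.t.}\quad\sum_{S\in\mathcal F}x_S=1,\qquad\sum_{S\in\mathcal F}x_S\hat R(S,\theta)=U+z_\theta\quad\forall\theta\in\mathcal P^*.$$
A feasible, bounded, rational LP in nonnegative variables with $q$ equations has an optimal (basic) solution with at most $q$ nonzero entries, and one can be found in polynomial time [13]. Here $q\le M+1$. □

The bound $M+1$ does not depend on the length of the list. We may therefore alternate between extending the list and solving the game, without the list ever growing large. For a distribution $x$, let
$$\mathrm{Ext}(x)=\{S+v:\ x_S>0,\ v\in V\}.$$

**Algorithm 1** Greedy over mixed strategies

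1. Let $x_0$ put probability 1 on $\emptyset$.
2. For $i=1,\dots,K$, obtain $x_i$ by applying Lemma 2 to $\mathrm{Ext}(x_{i-1})$, with error $\epsilon/K$ and failure probability $\rho/K$.
3. Return $x_K$, padding each of its sets arbitrarily to $K$ nodes.

The next lemma is the heart of the proof.

**LEMMA 3.** *For every distribution $x$ there is a distribution $x'$ on $\mathrm{Ext}(x)$ with*
$$W(x')\ge\Big(1-\frac1K\Big)W(x)+\frac1KW^*.$$

PROOF. Let $S\subseteq V$ and $S^*\in\mathcal A$. In any sample, each node of $I(S^*)\setminus I(S)$ lies in $I(S+v)\setminus I(S)$ for some $v\in S^*$. Hence
$$\sum_{v\in S^*}\big(|I(S+v)|-|I(S)|\big)\ge|I(S^*)|-|I(S)|.$$
Taking expectations and dividing by $Kg_G(\theta)$ gives, for every $\theta$,
$$\frac1K\sum_{v\in S^*}R_G(S+v,\theta)\ge\Big(1-\frac1K\Big)R_G(S,\theta)+\frac1KR_G(S^*,\theta).\tag{1}$$
Now draw $S$ from $x$, draw $S^*$ independently from an optimal strategy, and draw $v$ uniformly from $S^*$. Let $x'$ be the distribution of $S+v$, which does not depend on $\theta$. On averaging (1) over $S$ and $S^*$, the left side becomes the payoff of $x'$ at $\theta$. The right side becomes at least $(1-1/K)W(x)+W^*/K$. □

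**THEOREM 1.** *Let $|\Theta|$ be constant, and let $g_G$ be the value of greedy run on samples, as in Section 3. For $\epsilon,\rho\in(0,1)$, Algorithm 1 runs in time $\mathrm{poly}(n,m,T,1/\epsilon,\log(1/\rho))$. With probability at least $1-\rho$, it returns an explicit $(1-1/e,\epsilon)$-minimax robust solution.*

PROOF. Each of the $K$ lists has at most $n(M+1)$ sets, which gives the running time. With probability at least $1-\rho$, all $K$ applications of Lemma 2 succeed. Then Lemma 3 gives
$$W^*-W(x_i)\le\Big(1-\frac1K\Big)\big(W^*-W(x_{i-1})\big)+\frac\epsilon K .$$
Since $W(x_0)=0$, induction yields
$$W^*-W(x_K)\le\Big(1-\frac1K\Big)^KW^*+\epsilon\le\frac{W^*}{e}+\epsilon .$$
The sets used by $x_K$ have at most $K$ nodes, and padding them cannot lower any payoff. □

The grid in [16] also grows polynomially with $T$, a dependence that the running time stated there suppresses.

**Removing the failure probability:** Run Algorithm 1 with error $\epsilon/2$ and $\rho=\epsilon/(2n)$, and draw a seed set from its output. The overall distribution of this set is a fixed mixed strategy. Payoffs lie in $[0,n]$, so failed runs cost it at most $\rho n=\epsilon/2$ at any $\theta$. This strategy is therefore $(1-1/e,\epsilon)$-minimax robust outright.

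**Exact evaluation:** The proof in [16] treats payoffs as exactly computable. Under that assumption our algorithm is deterministic, and it handles other benchmarks, including the idealized greedy.

**COROLLARY 1.** *Replace $g_G$ by any function $h:\mathcal P\to[1,n]$, and suppose that exact rational values of $h$ and of each $g_S$ can be queried.*

*(a) If $|\Theta|$ is constant and $h$ is Lipschitz with a given polynomial bound, then a deterministic polynomial time algorithm returns a $(1-1/e,\epsilon)$-minimax robust solution.*

*(b) If the adversary is confined to a given list of $M$ parameter vectors, then for any $h$, solving $K$ linear programs with $M+1$ equations and $O(nM)$ variables yields a $(1-1/e,0)$-minimax robust solution.*

PROOF. Lemma 3 uses only the positivity of the denominator. For (a), use exact values in Lemma 2, and increase $L$ if necessary to cover $h$. For (b), use exact values and take the given list as $\mathcal P^*$, so that Lemma 2 holds with $\delta=0$. The induction in Theorem 1 is unchanged. □

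For the idealized greedy, part (a) covers the instances where the smoothness asserted in [16] holds, and part (b) covers the grid game solved there. We do not prove the guarantee over all of $\mathcal P$ when that benchmark is discontinuous. By Example 1, the argument of [16] does not establish it either.

## 6. CONCLUSION

For a constant number of edge types and a greedy benchmark run on samples, the minimax guarantee follows from the ordinary greedy induction. First, a coupling and a grid reduce any short list of actions to a small linear program. Second, a basic solution keeps the list short. Lastly, the one-node extensions of any mixed strategy support another that closes a $1/K$ fraction of its gap to the value of the game.
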